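\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\nrd}{\operatorname{NRD}_n}
\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\OR}{\operatorname{OR}}

\title{A Short Computer-Free Proof of the Non-Redundancy Bounds\\ for Symmetric Boolean CSPs of Arity at Most Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-redundancy $\nrd(R)$ of a predicate $R$ is the largest number of $R$-constraints on $n$ variables none of which is implied by the others. Sharma and Velusamy (2026) determined its growth for all symmetric Boolean predicates of arity at most $5$, apart from two predicates of arity $5$ and their bit-flips, which they placed between $\Omega(n^2)$ and $O(n^3)$. Their proof runs two algebraic tests by computer on each predicate.

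We give a short, self-contained proof of this theorem that needs no computer. It also gives a formula for the exponent. For a non-trivial symmetric predicate of arity at most $5$, other than the exceptions above, $\nrd(R)=\Theta(n^k)$, where $k$ is the largest number of accepted Hamming weights that directly follow a rejected weight in an arithmetic progression. The lower bound is one explicit instance. The upper bound counts subset sums of explicit polynomials modulo an integer. The same arguments give the quadratic and cubic bounds for the exceptions.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem ($\CSP$) asks for an assignment that meets a list of local conditions. For a predicate $R\subseteq\{0,1\}^r$, an instance of $\CSP(R)$ has $n$ Boolean variables, and each of its constraints requires some $r$-tuple of them to take a value in $R$.

\paragraph{Symmetric Boolean CSPs.}
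We consider \emph{symmetric} predicates, those of the form $R=\{x\in\{0,1\}^r:|x|\in W\}$, where $|x|$ is the Hamming weight of $x$ and $W=W(R)\subseteq\{0,\dots,r\}$. Clauses, thresholds, parity checks and not-all-equal constraints are of this kind. We call $R$ \emph{non-trivial} if it is neither empty nor the whole cube.

\paragraph{Non-redundancy.}
An instance is \emph{non-redundant} if each of its constraints can be falsified while all the others are satisfied. The largest size of such an instance on $n$ variables is denoted by $\nrd(R)$. The parameter is due to Bessiere, Carbonnel, and Katsirelos~\cite{BCK20}. It measures how far an instance can be shrunk by deleting constraints without changing its solutions. Up to polylogarithmic factors, non-redundancy also determines the size of approximate sparsifiers of unweighted instances~\cite{BG25} and the space needed to decide satisfiability in one streaming pass~\cite{SV26a}.

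\paragraph{Earlier classifications.}
Chen, Jansen, and Pieterse~\cite{CJP20} characterized linear sparsification for symmetric predicates of any arity. Khanna, Putterman, and Sudan~\cite{KPS25} proved a counterpart for approximate sparsification in terms of periodic weight sets. These works also settle all Boolean predicates of arity $3$. Brakensiek, Guruswami, and Putterman~\cite{BGP26} gave a computer-assisted, near-complete classification at arity $4$.

The closest work is that of Sharma and Velusamy~\cite{SV26b}, who treat the $65$ non-trivial symmetric predicates of arity at most $5$, counted up to bit-flip. For upper bounds, they develop a criterion called $t$-balancedness, decide it by computing Smith normal forms, and apply a sparsification theorem of~\cite{CJP20}. For lower bounds, they search for violations of Carbonnel's universal-cube partial polymorphisms~\cite{Car22}. The exponents are then read from the output of the program. This suggests the following problem:

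\begin{center}
\emph{Find the rule behind these exponents, and prove it by hand.}
\end{center}

\subsection{Our results}

For a non-trivial symmetric predicate $R$ of arity $r$, let $k(R)$ be the largest $k$ for which there are integers $f$ and $d\neq0$ with
\begin{equation}\label{eq:k}
f\in\{0,\dots,r\}\setminus W(R)
\qquad\text{and}\qquad
f+d,\ f+2d,\ \dots,\ f+kd\in W(R).
\end{equation}
Call $R$ \emph{exceptional} if $r=5$ and $W(R)$ is $\{0,2,3\}$, $\{1,2,4\}$, or one of their bit-flips $\{2,3,5\}$, $\{1,3,4\}$. We prove the main theorem of~\cite{SV26b} (Theorem~1.1 there, with the exponents of its Tables~1 and~2) in the following explicit form.

\begin{theorem}\label{thm:main}
Let $R$ be a non-trivial symmetric Boolean predicate of arity at most $5$.
\begin{enumerate}
\item If $R$ is not exceptional, in particular if its arity is at most $4$, then $\nrd(R)=\Theta(n^{k(R)})$.
\item If $R$ is exceptional, then $\Omega(n^2)\le\nrd(R)\le O(n^3)$.
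\end{enumerate}
These bounds hold whether or not constraints may use negations, constants, or repeated variables.
\end{theorem}

The proof relies on no outside result. Our contribution is the formula~\eqref{eq:k} and the construction of polynomials of matching degree (Lemma~\ref{lem:poly}), which together replace both computer searches. The other two steps are direct versions of known arguments.

\paragraph{Upper bounds via a longest run.}
Take the monic polynomial whose roots are a longest run of consecutive accepted weights, and reduce it modulo the greatest common divisor of its values at the other accepted weights. Outside a few easy cases, its zeros are then exactly the accepted weights. Low-degree polynomials were used to sparsify $\CSP$s by Jansen and Pieterse~\cite{JP19} and in~\cite{CJP20}, and polynomials in the Hamming weight are familiar from intersection theorems such as~\cite{FW81}. Since we need only a size bound and no algorithm, a standard count of subset sums takes the place of the sparsification theorem.

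\paragraph{Lower bounds via progressions.}
A progression as in~\eqref{eq:k} lets $R$ imitate the clause $\OR_k$ on blocks of $|d|$ variables. This is a special case of the reductions from $\OR_k$ in~\cite{CJP20,Car22}, simple enough that we can write down the resulting instance.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:class} states the upper and lower bounds, deduces Theorem~\ref{thm:main}, and lists the exponents. The two bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion} describes what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

Throughout, $R$ is a non-trivial symmetric predicate of arity $r$, and $W=W(R)$. Implied constants may depend on $R$. A \emph{weight} is an element of $\{0,\dots,r\}$; it is \emph{accepted} if it lies in $W$ and \emph{rejected} otherwise. A \emph{run} is a set of consecutive accepted weights, and $L$ denotes the largest size of a run. A longest run has a rejected neighbour, so taking $d=\pm1$ in~\eqref{eq:k} shows that
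\[
k(R)\ge L\ge1.
\]

\paragraph{Instances and witnesses.}
In the \emph{literal model}, a constraint $C$ is an $r$-tuple of variables, negated variables and constants, with repetitions allowed. An assignment $\sigma\in\{0,1\}^n$ turns $C$ into a tuple $C(\sigma)\in\{0,1\}^r$, and satisfies $C$ if $C(\sigma)\in R$. A \emph{witness} for a constraint of an instance is an assignment that falsifies this constraint and no other. Thus an instance is non-redundant when all its constraints have witnesses.

An instance is \emph{simple positive} if every constraint consists of $r$ distinct unnegated variables. We prove upper bounds in the literal model and lower bounds with simple positive instances, so both hold in every model in between.

\paragraph{Bit-flip symmetry.}
Complementing all tuples of $R$ replaces $W$ by $\{r-w:w\in W\}$. This \emph{bit-flip} preserves $L$, $k(R)$, and the property of being exceptional.

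\section{Non-redundancy of symmetric predicates of small arity}\label{sec:class}

\subsection{The two bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
If $r\le5$, then $\nrd(R)=O(n^{|W|})$. If in addition $R$ is not exceptional, then $\nrd(R)=O(n^{k(R)})$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every arity $r$, there are simple positive non-redundant instances of $\CSP(R)$ with $n$ variables and $\Omega(n^{k(R)})$ constraints.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For non-exceptional $R$ the two bounds match. An exceptional $R$ has $k(R)\ge L=2$ and $|W|=3$, which gives the second part.
\end{proof}

\begin{example}
Let $r=5$ and $W=\{0,1,2,4,5\}$. The progression $3,2,1,0$ gives the lower bound $\Omega(n^3)$. At $w=0,\dots,5$, the cubic $w(w-1)(w-2)$ takes the values $0,0,0,6,24,60$. Modulo $\gcd(24,60)=12$ it vanishes exactly on $W$, and this will give the upper bound $O(n^3)$.
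\end{example}

\subsection{The exponents up to arity 5}

This subsection is only for comparison with~\cite{SV26b} and is not used in the proofs. Let $r\le5$. Since $k|d|\le5$ in~\eqref{eq:k}, we can have $k(R)>L$ only if $L=1$ and $k=|d|=2$. After a bit-flip, the progression is then $4,2,0$ or $5,3,1$. So up to bit-flip, $k(R)=L$ except for $W=\{0,2\}$ with $r\ge4$ and $W=\{1,3\},\{0,2,5\}$ with $r=5$, where $k(R)=2$. The resulting values, shown in Table~\ref{tab:k}, agree with Tables~1 and~2 of~\cite{SV26b}.

\begin{table}[ht]
\centering\small
\begin{tabular}{c p{2.7cm} p{4.6cm} p{2.7cm} p{1.8cm} l}
\toprule
$r$ & $k(R)=1$ & $k(R)=2$ & $k(R)=3$ & $k(R)=4$ & $k(R)=5$\\
\midrule
1 & 0 & & & & \\
2 & 0, 1, 02 & 01 & & & \\
3 & 0, 1, 02, 03 & 01, 12, 013 & 012 & & \\
4 & 0, 1, 2, 03, 04, 13, 024 & 01, 02, 12, 013, 014, 023, 0134 & 012, 123, 0124 & 0123 & \\
5 & 0, 1, 2, 03, 04, 05, 14, 024 & 01, 02, 12, 13, 23, 013, 014, 015, 023$^*$, 025, 034, 124$^*$, 0134, 0135, 0145, 0235 & 012, 123, 0124, 0125, 0234, 01245 & 0123, 1234, 01235 & 01234\\
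\bottomrule
\end{tabular}
\caption{Weight sets up to bit-flip, written as strings of digits. Stars mark the exceptional predicates, for which $k(R)$ is only proved to be a lower bound on the exponent.}
\label{tab:k}
\end{table}

\section{Upper Bound}\label{sec:upper}

We first bound non-redundancy in terms of polynomials that separate the rejected tuples from $R$, and then construct these polynomials.

\subsection{Counting with capturing polynomials}

The following notion comes from~\cite{CJP20}, and the lemma after it is the non-algorithmic part of~\cite[Theorem~3.5]{CJP20}.

\begin{definition}[Capturing]
A tuple $y\in\{0,1\}^r\setminus R$ is \emph{captured in degree $t$} if there are a polynomial $p\in\mathbb Z[x_1,\dots,x_r]$ of degree at most $t$ and an integer $q\ge2$ such that $q\mid p(x)$ for all $x\in R$, but $q\nmid p(y)$.
\end{definition}

\begin{lemma}\label{lem:count}
If every tuple outside $R$ is captured in degree $t$, then $\nrd(R)=O(n^t)$.
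\end{lemma}

\begin{proof}
Take a non-redundant instance and fix a witness $\sigma_C$ for each constraint $C$. For $y\notin R$, let $I_y$ be the set of constraints with $C(\sigma_C)=y$. These at most $2^r$ sets cover the instance, so it suffices to bound each of them.

Let $p$ and $q$ capture $y$. For $J\subseteq I_y$, define $F_J\colon\{0,1\}^n\to\mathbb Z/q\mathbb Z$ by
\[
F_J(\sigma)=\sum_{C\in J}p(C(\sigma)) \bmod q.
\]
For $C\in I_y$, we have $F_J(\sigma_C)\ne0$ if and only if $C\in J$. Hence the $2^{|I_y|}$ functions $F_J$ are distinct. Every entry of $C(\sigma)$ is $\sigma_i$, $1-\sigma_i$, $0$ or $1$, and $\sigma_i^2=\sigma_i$. So each $F_J$ is a linear combination over $\mathbb Z/q\mathbb Z$ of the $M=\sum_{i\le t}\binom ni$ multilinear monomials of degree at most $t$. Therefore $2^{|I_y|}\le q^M$, which gives $|I_y|=O(n^t)$.
\end{proof}

\subsection{The polynomial of a longest run}

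Say that a univariate integer polynomial $P$ \emph{defines $W$ modulo $q$} if the weights $w$ with $q\mid P(w)$ are exactly the accepted ones. In that case $P(x_1+\dots+x_r)$ captures every tuple outside $R$ in degree $\deg P$.

\begin{lemma}\label{lem:poly}
Let $r\le5$. Every tuple outside $R$ is captured in degree $|W|$, and also in degree $k(R)$ if $R$ is not exceptional.
\end{lemma}

\begin{proof}
The polynomial $\prod_{b\in W}(w-b)$ defines $W$ modulo $7$, which proves the first claim. For the second, we may therefore assume that $|W|>k(R)\ge L$. As $|W|\le5$, this gives $L\le4$. We may apply a bit-flip at any point, since substituting $1-x_i$ for each $x_i$ preserves degrees.

Let $A=\{a,\dots,a+L-1\}$ be a longest run, and put
\[
P(w)=\prod_{b\in A}(w-b).
\]
The set $W\setminus A$ is nonempty, and its elements have distance at least $2$ from $A$.

\medskip\noindent\emph{Case 1: $L\ge3$, or $L=2$ and no accepted weight has distance $2$ from $A$.}
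We claim that $P$ defines $W$ modulo $q=\gcd\{P(w):w\in W\setminus A\}$. A weight $w$ at distance $j\ge1$ from $A$ has $j\le6-L$ and $|P(w)|=j(j+1)\cdots(j+L-1)$. These values are
\[
\begin{array}{c|cccc}
 & j=1 & j=2 & j=3 & j=4\\ \hline
L=2 & 2 & 6 & \underline{12} & \underline{20}\\
L=3 & 6 & \underline{24} & \underline{60} & \\
L=4 & 24 & \underline{120} & &
\end{array}
\]
The weights in $W\setminus A$ give underlined entries. An underlined entry comes from at most one weight, since two weights at that distance from $A$ would differ by $L-1+2j\ge6$. It thus suffices to check that $q$ divides no entry of row $L$ other than those given by $W\setminus A$. This holds because no underlined entry divides another entry of its row, $\gcd(12,20)=4$ divides neither $2$ nor $6$, and $\gcd(24,60)=12$ does not divide $6$.

\medskip\noindent\emph{Case 2: $L=2$ and some accepted weight has distance $2$ from $A$.}
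After a bit-flip, $a,a+1,a+3\in W$ and $a-1,a+2\notin W$. Note that $3\mid P(w)$ exactly when $w\not\equiv a+2\pmod 3$. As $W$ has no three consecutive elements, the possibilities are as follows.
\begin{itemize}
\item If $a=2$, then $W=\{0,2,3,5\}$, because $\{2,3,5\}$ is exceptional. So $P$ defines $W$ modulo $3$.
\item If $a=1$, then $W=\{1,2,4\}$ with $r=4$, or $W=\{1,2,4,5\}$, because $\{1,2,4\}$ with $r=5$ is exceptional. Again $P$ defines $W$ modulo $3$.
\item If $a=0$, then either $W=\{0,1,3,4\}$, which $P$ defines modulo $3$, or $W$ is $\{0,1,3\}$ or $\{0,1,3,5\}$. For the last two sets, a tuple $y$ of weight $2$ or $4$ is captured by $x_i(|x|-1)$ modulo $2$, where $i$ is any coordinate with $y_i=1$. The only other possible rejected weight is $5$, when $W=\{0,1,3\}$, and there $P(|x|)$ modulo $3$ works.
\end{itemize}

\noindent\emph{Case 3: $L=1$.}
No two accepted weights are consecutive, so $|W|$ is $2$ or $3$. If $W=\{a,b\}$, then $k(R)<|W|=2$. Hence neither $2a-b$ nor $2b-a$ is a weight, and $w-a$ defines $W$ modulo $|b-a|$. If $|W|=3$, then up to bit-flip $W$ is $\{0,2,4\}$ or $\{0,2,5\}$. The first is defined by $w$ modulo $2$. The second is defined by $w(w-2)$ modulo $5$, and has $k(R)\ge2$ by the progression $4,2,0$.
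\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:count} and~\ref{lem:poly}.

\section{Lower Bound}\label{sec:lower}

The usual non-redundant instance of $\OR_k$ has one clause for each $k$-set of variables. We use it with blocks in place of variables.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f$, $d$ and $k=k(R)$ as in~\eqref{eq:k}. We may assume $d>0$: a simple positive instance that is non-redundant for a predicate is also non-redundant for its bit-flip, by complementing the witnesses. Then $0\le f\le r-kd$.

Set aside a set $Z$ of $r-kd$ variables, and form $N=\lfloor(n-|Z|)/d\rfloor$ disjoint blocks of size $d$ from the rest. For each set $S$ of $k$ blocks, place a constraint $C_S$ on the $r$ variables that lie in $Z$ or in a block of $S$.

To obtain a witness for $C_S$, set exactly $f$ variables of $Z$ to $1$, set the blocks of $S$ to $0$, and set all remaining variables outside $Z$ to $1$. A constraint $C_T$ then sees the weight $f+d\,|T\setminus S|$. By~\eqref{eq:k}, this weight is rejected if $T=S$ and accepted otherwise. So the instance is non-redundant, and it has $\binom Nk=\Omega(n^k)$ constraints.
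\end{proof}

\section{Conclusion}\label{sec:conclusion}

For non-trivial, non-exceptional symmetric predicates of arity at most $5$, the exponent of non-redundancy can be read from one arithmetic progression of weights. For the exceptional predicates we recover the bounds of~\cite{SV26b} and do not narrow the gap between them. The proof shows where the polynomial of the longest run fails. For $W=\{0,2,3\}$ it has $P(0)=P(5)=6$, and for $W=\{1,2,4\}$ it has $P(4)=6$ and $P(5)=12$. In both cases, every modulus that makes $P$ vanish on $W$ also makes it vanish at the rejected weight $5$. Determining the growth of $\nrd(R)$ for these two predicates remains open.

\end{document}
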